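\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{itheorem}{Theorem}
\renewcommand{\theitheorem}{\Alph{itheorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\price}{\operatorname{price}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The memory requirements of learning algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much memory is needed to learn an arbitrary family
of $n$ concepts from a teacher who sometimes errs, up to a factor of
$\log n$ in the memory and a quasi-polynomial change in the number of
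words. The answer is a quantity defined from a single word, and no
independence or symmetry of the concepts is assumed. Within the same
margins, every learning algorithm can be replaced by a \emph{batch
learner} which records abbreviations of the words it hears.
\end{abstract}
\maketitle

\section*{Introduction}

This work starts from Rivin's comparison \cite{rivin} of the
\emph{batch learner}, who records every word the teacher says, with
the \emph{memoryless learner}, who keeps only a current guess. The
batch learner buys speed with memory, and Rivin estimates the gain
when the concepts are independent. The general question behind this
comparison is: given any family of concepts and a limit on the number
of words, how much memory does the \emph{best} learner need?

Strong lower bounds are now known for parities and for other
pseudorandom families, but a characterization for general families
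has been missing (see \cite{glm} and the introduction of
\cite{ltwy}). We give one, up to a logarithmic factor.

Call any function $Y$ of a single word a \emph{note}. Given a prior
distribution on the concepts, a note occupies space equal to its
entropy $H$, and carries some amount $I$ of information about the
concept. Its \emph{price} is $H/I$. A note with only two values can be
tallied instead of stored, and we give it price $1$. Fix a parameter
$L$, and disregard notes with $I<1/L$. An adversary chooses a prior
with no mass above $1/2$. The student may reweight it, raising no mass
by a factor greater than $L$, and then chooses a note. Let $\Gamma(L)$
be the price under best play (Definition \ref{pricedef}).

We assume that no word is more than $K$ times as likely under one
concept as under another. For examples whose labels are flipped at a
fixed rate, $K$ is a constant. Our main result (Theorems \ref{upper}
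and \ref{lower}) is the following.

\begin{itheorem}\label{main}
There is an absolute constant $C$ such that, for every family of
$n\geq2$ concepts:
\begin{itemize}
\item if $L\geq\max(2,K,\log n)$ and $\Gamma(L)<\infty$, then the
family can be learned from $L^C$ words with
$$C\bigl(K\,\Gamma(L)\log n+\log L\bigr)$$
bits of memory;
\item if any algorithm learns the family from $T$ words with $S$ bits
of memory, then for every $0<\epsilon\leq1$,
$$\Gamma\bigl((2KST)^{C/\epsilon}\bigr)\leq
CK^3\bigl(S+\log (KT)\bigr)^{1+\epsilon}.$$
\end{itemize}
\end{itheorem}

Suppose that $K$ is bounded and that $S\geq\log T$, so that the
student can count the words. Taking $\epsilon$ of order $1/\log S$, we
see that the optimal memory lies between $\Gamma$ and $\Gamma\log n$,
up to constant factors and a quasi-polynomial change of $L$. A fixed
$\epsilon$ makes the change of $L$ polynomial, at the cost of a factor
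$S^\epsilon$. The factor $\log n$ in the first statement cannot be
removed (Example \ref{pairwise}).

The paper is arranged as follows. We finish this Introduction by
describing the learners. Section \ref{model} sets up the model, and
Section \ref{previous} reviews earlier work. The upper bound is proved
in Section \ref{uppersec}. Section \ref{gauss} contains the
probabilistic tools, which Section \ref{lowersec} turns into the lower
bound. Section \ref{compare} draws the consequences.

\subsection*{Learning with Bounded Memory}
A \emph{learner with $S$ bits and $T$ words} ($S,T\geq 1$) has a fixed
initial state and at most $2^S$ states at each time $1,\dots,T$. On
hearing a word it moves to a new state by an arbitrary rule, which may
be randomized and may depend on the time, the word and the old state.
Its answer is a function of its last state. It \emph{learns} the
family if, whichever concept is being taught, it names that concept
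with probability at least $3/4$. Computation is not restricted.

\subsection*{Learning with a Notebook}
A \emph{notebook learner} works in rounds. At the start of a round it
chooses a note $Y$. It then appends $Y(x)$ to a list for each word $x$
it hears, until the round ends or the space runs out. At the end of
the round it extracts one bit from the list and discards the list.
Between rounds it keeps a small amount of bookkeeping data, which for
us will be $O(\log n+\log L)$ bits. Within a round, it is a batch
learner which abbreviates the words. The learner in the first half of
Theorem \ref{main} is of this kind.

\section{The mathematical model}\label{model}

There is a finite set of words and a set of $n\geq2$ concepts. When
teaching the concept $\theta$, the teacher produces independent words
with a distribution $D_\theta$. The student knows the family
$(D_\theta)$. We discard words which never occur, and assume that
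\begin{equation}\label{ratio}
D_\theta(x)\leq K D_{\theta'}(x)\qquad\text{for all }\theta,\theta',x.
\end{equation}

For instance, let the concepts be sets $R_\theta$ of words, as in
\cite{rivin}, and let $P$ be a background distribution. If the teacher
samples from $P(\cdot\mid R_\theta)$, but with probability $\kappa$
samples from $P$ instead, then we may take
$K=1/(\kappa\min_\theta P(R_\theta))$. If the words are labeled
examples, and labels are flipped with probability $\kappa<1/2$, we may
take $K=(1-\kappa)/\kappa$. Nothing is assumed about the overlaps of
the concepts.

A \emph{prior} is a probability distribution $\nu$ on the concepts. We
put $D_\nu=\sum_\theta\nu(\theta)D_\theta$, and observe that
(\ref{ratio}) also holds between any two such mixtures. For a note $Y$
we write $D_\theta(y)$ for $D_\theta(Y=y)$. If $\theta$ is drawn from
$\nu$ and a word from $D_\theta$, then $H_\nu(Y)$ denotes the entropy
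of $Y$, and $I_\nu(Y)$ its mutual information with $\theta$.
Logarithms are natural unless a base is shown.

\begin{definition}\label{pricedef}
Let $L\geq1$. Set $\price_L(\nu)=1$ if some two-valued note has
$I_\nu(Y)\geq1/L$. Otherwise set
$$\price_L(\nu)=\min\left\{\frac{H_\nu(Y)}{I_\nu(Y)}:\
I_\nu(Y)\geq\frac1L\right\},$$
with $\min\emptyset=\infty$. Finally,
$$\Gamma(L)=\sup_{\mu:\ \max_\theta\mu(\theta)\leq1/2}\ \
\inf_{\nu\leq L\mu}\ \price_L(\nu).$$
\end{definition}

Since $I_\nu\leq H_\nu$, the function $\Gamma$ is at least $1$ and is
nonincreasing. It is often easier to work with
$$\chi_\nu(Y)=\sum_y
\frac{\Var_{\theta\sim\nu}D_\theta(y)}{D_\nu(y)}$$
than with the information.

\begin{lemma}\label{chi}
We have $I_\nu(Y)\leq\chi_\nu(Y)\leq2KI_\nu(Y)$. If two distributions
on the words satisfy $D\leq KD'$, then the entropy of $Y$ under $D$ is
at most $K$ times its entropy under $D'$.
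\end{lemma}
\begin{proof}
For $0\leq r\leq K$,
$$\frac{(r-1)^2}{2K}\leq r\log r-r+1\leq(r-1)^2.$$
Put $r=D_\theta(y)/D_\nu(y)$ and average. For the second statement,
the entropy under $D$ is at most $\sum_yD(y)\log(1/D'(y))$.
\end{proof}

\section{Previous results}\label{previous}

The memoryless learner was analyzed by Komarova and Rivin \cite{kr},
and the batch learner by Rivin \cite{rivin}. Lower bounds against all
learners with bounded memory were studied by Shamir \cite{shamir} and
by Steinhardt, Valiant and Wager \cite{svw}. A conjecture from
\cite{svw} was settled by the following theorem.

\begin{theorem}[Raz \cite{raz}]\label{razthm}
There is $c>0$ such that, for large $d$, learning a parity function on
$d$ bits from uniformly random labeled examples requires either $cd^2$
bits of memory or $2^{cd}$ examples.
\end{theorem}

This was extended to families whose matrix of labels has no large
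biased submatrix \cite{raz2,mm,grt}. The method does not find the
right order of the memory when the signal is weak. For parities whose
labels have bias $b$ it gave $\Omega(d^2/b)$ \cite{gklr}, and the
optimal order $d^2/b^2$ was obtained only recently \cite{lpn} (see
also \cite{noisy}).

In the other direction, families which can be learned by statistical
queries, that is, by tallying two-valued notes, can be learned with
little memory \cite{svw,feldman}. Gonen, Lovett and Moshkovitz
\cite{glm} proved upper and lower bounds in terms of the statistical
query dimension. When the number of possible words is polynomially
related to $n$, these decide whether $o(\log^2n)$ bits and $n^{o(1)}$
words suffice. They are not meant to estimate the memory of families
with long words or weak signals, where it can be far larger than
$\log^2n$. To our knowledge, Theorem \ref{main} is the first two-sided
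estimate valid for all families satisfying (\ref{ratio}).

The ratio $I/H$ is a close relative of the strong data processing
constant \cite{agkn}, which is known to give lower bounds on the total
\emph{communication} in distributed estimation \cite{bgmnw}. A learner
communicates $ST$ bits from word to word, so such arguments bound the
product $ST$. Our task is to remove the factor $T$.

We borrow three ideas. Truncating the likelihood when it grows too
large comes from \cite{raz2,grt}. The search in Section \ref{uppersec}
is a variant of the simulations of statistical queries in
\cite{svw,feldman}. Lemma \ref{coupling} is due to van Handel
\cite{vh}, building on Liu \cite{liu}. The main new ingredients are
Lemma \ref{onestep} and its use in Lemma \ref{sum}.

\section{A general bound for the notebook learner}\label{uppersec}

In this section $L\geq\max(2,K,\log n)$, $\Gamma=\Gamma(L)<\infty$,
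and $\omega=1/(64L^7)$. A \emph{test} is one round of a notebook
learner. We write $q(\theta)$ for the probability that it produces the
bit $1$ when $\theta$ is taught.

\begin{lemma}\label{test}
For every prior $\mu$ with no mass above $1/2$ there is a test with
$O(K\Gamma\log n)$ bits and at most $5L^2$ words such that
$\Var_\mu q\geq\omega$.
\end{lemma}
\begin{proof}
Choose $\nu\leq L\mu$ with $\price_L(\nu)\leq2\Gamma$. Since
$\Var_\nu q\leq L\Var_\mu q$, it suffices to obtain
$\Var_\nu q\geq1/(64K^4L^2)$.

Suppose first that a two-valued note has information at least $1/L$.
Let the test report whether the less likely value occurs on one word,
and let $p=\E_\nu q\leq1/2$. Then $\Var_\nu q\leq K^2p^2$, so Lemma
\ref{chi} gives
$$1/L\leq2\Var_\nu q/p\leq2K(\Var_\nu q)^{1/2},$$
which is enough.

Otherwise there is a note $Y$ with $I=I_\nu(Y)\geq1/L$ and
$H=H_\nu(Y)\leq2\Gamma I$. Put $k=\lceil4\log n/I\rceil$ and $B=2kKH$.
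As $I\leq\log n$, we have $k\leq5L^2$ and $B\leq20K\Gamma\log n$. Let
$Y_1,\dots,Y_k$ be the notes on successive words, and let $E_t$ be the
event
$$\sum_{j\leq t}\log\bigl(1/D_\nu(Y_j)\bigr)\leq B.$$
At most $e^B$ lists of length $t$ satisfy this inequality, so the list
can be kept in $O(K\Gamma\log n)$ bits as long as $E_t$ holds. Under
any concept each summand has mean at most $KH$. Hence $E_t$ has
probability at least $1/2$ under every concept.

Draw $\theta$ from $\nu$, and let $\nu_t$ be the posterior after $t$
notes. By the chain rule, $\sum_{t<k}\E I_{\nu_t}(Y)\leq\log n$. Fix
$t<k$ with $\E I_{\nu_t}(Y)\leq I/4$. With all divergences taken
between laws of $Y$,
$$I_{\nu_t}(Y)=\sum_\theta\nu_t(\theta)\KL(D_\theta\|D_\nu)
-\KL(D_{\nu_t}\|D_\nu).$$
Multiply by $1_{E_t}$ and take expectations. The sum on the right
contributes
$$\sum_\theta\nu(\theta)\Prob_\theta(E_t)\KL(D_\theta\|D_\nu)\geq I/2.$$
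Therefore $\E[1_{E_t}\KL(D_{\nu_t}\|D_\nu)]\geq1/(4L)$.

The divergence is at most the $\chi^2$ distance, so there is a value
$y$ for which
$$h(\theta)=\frac{D_\theta(y)}{D_\nu(y)}-1,\qquad
\hat h=1_{E_t}\sum_\theta\nu_t(\theta)h(\theta)$$
satisfy $\E\hat h^2\geq1/(4L)$. Our test reads $t$ words and outputs
$1$ with probability $(1+\hat h/K)/2$. Since $\E_\nu h=0$, the
covariance of $q$ and $h$ under $\nu$ is
$$\frac{\E[\hat h\,h(\theta)]}{2K}=\frac{\E\hat h^2}{2K}
\geq\frac1{8KL}.$$
As $|h|\leq K$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{theorem}\label{upper}
A notebook learner learns the family from $L^{O(1)}$ words with
$O(K\Gamma\log n+\log L)$ bits. It keeps $O(\log n+\log L)$ bits
between rounds.
\end{theorem}
\begin{proof}
Let $m=\lceil8\log n/\omega\rceil$. For each set $V$ of at least two
concepts, take the test which Lemma \ref{test} gives for the uniform
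prior on $V$, padded to a common length. Let $a$ be the least number
such that $q\leq a$ on at least a fraction $\omega/8$ of $V$. Let $a'$
be the greatest number such that $q\geq a'$ on at least that fraction.
Then $a\leq a'$ and
$$\omega\leq\Var q\leq(a'-a)^2+\omega/4,$$
so $a'-a\geq\omega$.

Cut $(a,a')$ into $m$ equal open intervals. One of them, say
$(t-\tau,t+\tau)$, contains $q(\theta)$ for at most a fraction $1/m$
of $V$. Here $\tau\geq\omega/(2m)$. Put
$$V^+=\{\theta\in V:q(\theta)>t-\tau\},\quad
V^-=\{\theta\in V:q(\theta)<t+\tau\}.$$
Both sets are nonempty and have size at most $(1-\omega/8)|V|$, and
$|V^+|+|V^-|\leq(1+1/m)|V|$.

Start with all the concepts and split repeatedly, leaving singletons
unchanged. After $m$ levels only singletons remain. The sets on any
one level have total size at most $en$, so one of them can be named
with $\log_2(3n)$ bits.

The student descends this tree. At a set $V$ he repeats its test
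$O(\tau^{-2}\log(4m))$ times and counts the ones, using the same
number of repetitions for all $V$. He moves to $V^+$ if their
frequency exceeds $t$, and to $V^-$ otherwise. By Hoeffding's
inequality the frequency differs from $q(\theta)$ by less than $\tau$
with probability at least $1-1/(4m)$, and then the true concept is
retained. The counter needs $O(\log L)$ bits, and the total number of
words is $L^{O(1)}$.
\end{proof}

\section{Gaussian couplings}\label{gauss}

We first explain the difficulty in the lower bound. What the student
retains from the $i$-th word changes the likelihood function of the
concept by a small vector. If he spends $S_i$ bits on that word, one
expects the vector to have length about $(S_i/\Gamma)^{1/2}$. With
$\sum S_i\leq S$, the triangle inequality bounds the sum by
$(TS/\Gamma)^{1/2}$. The factor $T$ cannot be dropped in general,
since a counter does add up many small contributions in one direction.

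We show that it can be dropped when no counter is informative. Each
word will be coupled to a Gaussian vector, and then the \emph{same}
Gaussian vector will serve for all $T$ words.

In this section vectors lie in a finite-dimensional Euclidean space,
and $Z$, $Z'$, $Z''$ are standard Gaussian vectors in that space.

\subsection{Coupling one word}
Call $V$ \emph{subgaussian} if $\E e^{\ip uV}\leq e^{|u|^2/2}$ for all
$u$.

\begin{theorem}[Talagrand \cite{tal}; see {\cite[Section 8.6]{ver}}]
\label{talthm}
There is an absolute constant $C_*$ such that, for every subgaussian
$V$ and every finite set $U$ of vectors,
$$\E\max_{u\in U}\ip uV\leq C_*\E\max_{u\in U}\ip uZ.$$
\end{theorem}

We include the short proof of the following consequence
\cite{liu,vh}.

\begin{lemma}\label{coupling}
A subgaussian $V$ with finitely many values can be coupled with $Z$ so
that $V=C_*\E[Z\mid V]$.
\end{lemma}
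\begin{proof}
A coupling is given by the functions $z\mapsto\Prob(V=v\mid Z=z)$, and
these range over a weakly compact convex subset of Gaussian $L^2$. So
the maps $v\mapsto\E[Z\mid V=v]$ form a compact convex set. By
separation, it suffices to find for each vector-valued function $\phi$
a coupling with $C_*\E\ip{\phi(V)}Z\geq\E\ip{\phi(V)}V$.

Take independent copies $V_1,\dots,V_m$ and $Z_1,\dots,Z_m$. Let $J$
be the set of sequences $(v_1,\dots,v_m)$ of values of $V$ whose
empirical law is within $m^{-1/3}$ of the law of $V$. The vector
$(V_1,\dots,V_m)$ is subgaussian, and lies in $J$ with probability
$1-o(1)$. By Theorem \ref{talthm},
$$\E\ip{\phi(V)}V-o(1)\leq
C_*\E\max_J\frac1m\sum_i\ip{\phi(v_i)}{Z_i}.$$
Take a maximizing sequence and a uniformly random index $i$. The pair
$(v_i,Z_i)$ couples a standard Gaussian vector with a law which tends
to that of $V$. A weak limit is the required coupling.
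\end{proof}

\begin{lemma}\label{notes}
There is an absolute constant $C_0\geq1$ with the following property.
Let $X$ take finitely many values, and let $G=G(X)$ be a vector with
$\E G=0$ and $|G|\leq r$. Let $\rho,\beta>0$, and suppose that
$$\E\bigl|\E[G\mid Y]\bigr|^2\leq\rho\,(H(Y)+\beta)$$
for every function $Y$ of $X$. Then $X$ can be coupled with $Z$ so
that
$$\E\bigl|G-C_0\sqrt\rho\,\E[Z\mid X]\bigr|\leq2r\beta.$$
\end{lemma}
\begin{proof}
Take a maximal family of disjoint events $E_j$, determined by $X$ and
with probabilities $p_j>0$, such that
$$|\E[G\mid E_j]|^2>2\rho\log(e/p_j).$$
Let $E$ be their union, and let $h=\sum p_j\log(e/p_j)$. Let $Y$ say
which of the $E_j$ occurs, if any. Then $H(Y)\leq h$, because
$-(1-p)\log(1-p)\leq p$. The hypothesis gives
$2\rho h\leq\rho(h+\beta)$, so $\Prob(E)\leq h\leq\beta$.

Put $G'=G1_{E^c}$. For a unit vector $u$ and $t>0$, the event
$\ip u{G'}\geq t$ is disjoint from $E$. By maximality its probability
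is at most $e^{1-t^2/(2\rho)}$. By the equivalence of the usual
definitions of a subgaussian variable \cite[Sections 2.5--2.6]{ver},
an absolute constant multiple $V$ of $(G'-\E G')/\sqrt\rho$ is
subgaussian. Apply Lemma \ref{coupling}, making $X$ and $Z$
conditionally independent given $V$. Finally,
$\E|G-(G'-\E G')|\leq2r\Prob(E)$.
\end{proof}

\subsection{Reusing the Gaussian vector}
Suppose that $G$ is a multiple of $\E[Z\mid Y]$. Then, by choosing the
value of $Y$ after seeing $Z$, we can imitate on average the
correlation of $G$ with any function of $Y$. The next lemma says that
if $G$ has very small variance in every direction, then we can do this
for all but an extremely small set of values of $Z$.

\begin{lemma}\label{onestep}
Let $W\geq100$, $1\leq S\leq W$, $0<\lambda\leq1$, $0<\gamma<1$ and
$\eta>0$. Suppose that, for some integer $k\geq1$,
\begin{equation}\label{params}
\gamma^{2k}\leq W^{-24},\qquad S^{k/2}\eta^{1/4}\leq W^{-24}.
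\end{equation}
Let $Y$ take at most $2^S$ values. Let $G(Y)$ and $\phi(Y)$ be vectors
and $c(Y)$ a real number, such that:
\begin{itemize}
\item $\E\phi=0$, $|\phi|\leq2$ and $|c|\leq W$;
\item $\E\ip uG^2\leq\eta|u|^2$ for all $u$;
\item $Y$ can be coupled with $Z'$ so that
$\E\bigl|G-\lambda\gamma\,\E[Z'\mid Y]\bigr|\leq W^{-4}$.
\end{itemize}
Then, for all $z$ outside a set of Gaussian measure at most
$e^{-W^2/10}$,
$$\max_y\bigl\{\lambda\ip z{\phi(y)}+c(y)\bigr\}\geq
\E\bigl[\ip G\phi+c\bigr]-W^{-3}.$$
\end{lemma}

\begin{proof}
We shall use Gaussian hypercontractivity \cite[Chapter 5]{janson}: a
polynomial $P$ of degree at most $j$ satisfies
$\|P\|_p\leq(p-1)^{j/2}\|P\|_2$ for $p\geq2$. Taking $p=S+1$, we get,
for at most $2^S$ such polynomials $P_y$,
\begin{equation}\label{hyper}
\bigl\|\max_y|P_y|\bigr\|_2\leq2S^{j/2}\max_y\|P_y\|_2.
\end{equation}

\emph{Step 1: the directions of large variance.}
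Let $F$ be spanned by the eigenvectors of the covariance of $\phi$
with eigenvalue greater than $\eta^{1/2}$. Then
$\dim F\leq4\eta^{-1/2}$. For any vector $z$, write $z_0$ and $z_1$
for its projections to $F$ and $F^\perp$. We have
\begin{equation}\label{flat}
\E\ip u{\phi_1}^2\leq\eta^{1/2}|u|^2\quad\text{for all }u.
\end{equation}
Also $\E|G_0|^2\leq4\eta^{1/2}$, so
$|\E\ip G{\phi_0}|\leq4\eta^{1/4}\leq4W^{-24}$.

Let $Z=\gamma Z'+(1-\gamma^2)^{1/2}Z''$, with $Z''$ independent of
$(Y,Z')$. Then
\begin{equation}\label{corr}
\lambda\E\ip{Z_1}{\phi_1}=\lambda\gamma\,\E\ip{Z'}{\phi_1}
\geq\E\ip G\phi-3W^{-4}.
\end{equation}

\emph{Step 2: the conditional mean is small.}
Put
$$M(Z_1')=\E[\phi_1\mid Z_1'],\qquad m(Z_1)=\E[\phi_1\mid Z_1].$$
Since $m(Z_1)=\E[M(Z_1')\mid Z_1]$, the Hermite component of $m$ of
degree $j$ is $\gamma^j$ times that of $M$. Let $N$ be the sum of the
components of $M$ of degree at most $k$. Then
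$$\E|m|^2\leq\E|N|^2+4\gamma^{2k}.$$

For each value $y$, let $P_y(z)=\ip{N(z)}{\phi_1(y)}$. This polynomial
has degree at most $k$. It is obtained from
$\ip{\phi_1(Y)}{\phi_1(y)}$ by two orthogonal projections in $L^2$, so
(\ref{flat}) gives $\|P_y\|_2\leq2\eta^{1/4}$. By (\ref{hyper}),
$$\E|N|^2=\E\ip{N(Z_1')}{\phi_1(Y)}=\E P_Y(Z_1')
\leq4S^{k/2}\eta^{1/4}.$$
Thus $\E|m|^2\leq8W^{-24}$, and
\begin{equation}\label{rare}
\Prob\bigl(|m(Z_1)|>W^{-5}\bigr)\leq8W^{-14}.
\end{equation}

\emph{Step 3: concentration.}
Write $h_z(y)=\lambda\ip z{\phi(y)}+c(y)$. Call a probability
distribution $p$ on the values of $Y$ \emph{balanced} if
$|\sum_yp(y)\phi_1(y)|\leq W^{-5}$. The law of $Y$ is balanced. Define
$$\Psi(z)=\max_{p\text{ balanced}}\ \sum_yp(y)h_z(y)
\leq\max_yh_z(y).$$
For fixed $z_0$, this is a $W^{-5}$-Lipschitz function of $z_1$.

Outside a set of Gaussian measure at most $2^{S+1}e^{-W^2/8}$, we have
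$|\ip{z_0}{\phi(y)}|\leq W$ for all $y$. Fix such a $z_0$. By
(\ref{hyper}) with $j=1$,
$$\bigl\|\max_y|h_{z_0+Z_1}(y)|\bigr\|_2\leq2W+4\sqrt S\leq3W.$$

To bound $\E\Psi(z_0+Z_1)$ from below, choose for $p$ the conditional
law of $Y$ given $Z_1$ when it is balanced, and the law of $Y$
otherwise. If we always used the conditional law, the expected value
would be $\lambda\E\ip{Z_1}{\phi_1}+\E c$, since $\E\phi_0=0$. By
(\ref{rare}) and the Cauchy--Schwarz inequality, the exceptions cost
at most $6W(8W^{-14})^{1/2}\leq W^{-4}$. Together with (\ref{corr}),
this gives
$$\E\Psi(z_0+Z_1)\geq\E\bigl[\ip G\phi+c\bigr]-4W^{-4}.$$

By Gaussian concentration for Lipschitz functions, $\Psi(z_0+Z_1)$
falls more than $W^{-4}$ below its mean with probability at most
$e^{-W^2/2}$. The lemma follows, because $5W^{-4}\leq W^{-3}$ and
$2^{S+1}e^{-W^2/8}+e^{-W^2/2}\leq e^{-W^2/10}$.
\end{proof}

\section{A general bound for arbitrary learners}\label{lowersec}

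Fix a learner with $S$ bits and $T$ words, and $0<\epsilon\leq1$. Put
\begin{gather*}
W=100KST,\quad s=S+\log_2W,\quad
\gamma=s^{-\epsilon/2},\quad \lambda=(400s)^{-1/2},\\
\rho=(\lambda\gamma/C_0)^2,\qquad
\Gamma_0=60K^3/\rho=24000\,C_0^2K^3s^{1+\epsilon},\\
L=W^{C_1/\epsilon},\qquad \eta=2KW^4L^{-1/2}.
\end{gather*}
Note that $1<s\leq W$. For $k=\lceil24\log W/(\epsilon\log s)\rceil$
we have $\gamma^{2k}\leq W^{-24}$ and $S^{k/2}\leq W^{13/\epsilon}$.
So we can choose the absolute constant $C_1$ large enough that
(\ref{params}) holds and
\begin{equation}\label{Lbig}
1+W^4\leq L,\qquad4K\Gamma_0/L\leq W^{-4}.
\end{equation}

\begin{theorem}\label{lower}
If the learner learns the family, then $\Gamma(L)\leq\Gamma_0$.
\end{theorem}

This is the second half of Theorem \ref{main}, since $W\leq(2KST)^7$,
$s=O(S+\log(KT))$, and $\Gamma$ is nonincreasing.

The proof occupies the rest of the section. Suppose that
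$\Gamma(L)>\Gamma_0$. Then there is a prior $\mu$ with no mass above
$1/2$ such that, for all priors $\nu\leq L\mu$,
\begin{align}
I_\nu(Y)&<1/L&&\text{for every two-valued note,}\label{H1}\\
I_\nu(Y)&\leq H_\nu(Y)/\Gamma_0+1/L&&\text{for every note.}\label{H2}
\end{align}
We shall show that the learner succeeds with probability less than
$3/4$ when $\theta$ is drawn from $\mu$. By fixing its random choices,
we may assume that it is deterministic.

From now on $\Prob$ and $\E$ refer to the experiment in which the
words $X_1,\dots,X_T$ are drawn independently from the mixture
$D_\mu$. The states $M_0,\dots,M_T$ then form a Markov chain. We
regard states at different times as different, and delete states of
probability zero. By (\ref{ratio}), these cannot occur under any
concept.

Our Euclidean space is $L^2(\mu)$, with norm $|\cdot|$. To each word
$x$ we attach the vector $g(x)$ given by
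$$g(x)(\theta)=\frac{D_\theta(x)}{D_\mu(x)}-1.$$
Its entries are at most $K$ in absolute value, and $\E g(X)=0$ for a
word $X$ drawn from $D_\mu$. Products of vectors, and inequalities
between them, are taken entry by entry.

\subsection{A single word}

\begin{lemma}\label{word}
Let $0\leq f\leq W^2$ and $|f|\leq2$, and put $G=fg(X)$. Then
$\E\ip uG^2\leq\eta|u|^2$ for all $u$. Moreover, $X$ can be coupled
with $Z'$ so that
$\E\bigl|G-\lambda\gamma\,\E[Z'\mid X]\bigr|\leq W^{-4}$.
\end{lemma}
\begin{proof}
For a set $A$ of words, Pinsker's inequality and (\ref{H1}) give
$$\bigl|\E[1_A(X)g(X)]\bigr|^2=\Var_\mu D_\theta(A)\leq1/L.$$
Let $u$ be a unit vector, and let $h=\ip u{g(X)}$, which lies in
$[-K,K]$. Writing $h=-K+\int_{-K}^K1_{h>t}\,dt$, we find
$$\E h^2=\ip u{\E[hg(X)]}\leq2KL^{-1/2}.$$
The first claim follows, since $\ip uG=\ip{fu}{g(X)}$ and
$|fu|\leq W^2|u|$.

For the second claim, let $\nu=(1+f^2)\mu/(1+|f|^2)$. Then
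$\nu\leq L\mu$ by (\ref{Lbig}), and both $\mu$ and $f^2\mu$ are at
most $5\nu$. Let $Y$ be a note, and put $v_y=\Var_\nu D_\theta(y)$. By
Jensen's inequality, $(D_\mu(y)-D_\nu(y))^2\leq5v_y$. Therefore
\begin{align*}
\E\bigl|\E[G\mid Y]\bigr|^2
&=\sum_y\sum_\theta\mu(\theta)f(\theta)^2
\frac{(D_\theta(y)-D_\mu(y))^2}{D_\mu(y)}\\
&\leq5\sum_y\frac{v_y+(D_\nu(y)-D_\mu(y))^2}{D_\mu(y)}
\leq30K\chi_\nu(Y).
\end{align*}
By Lemma \ref{chi} and (\ref{H2}), this is at most
$$60K^2\bigl(KH_\mu(Y)/\Gamma_0+1/L\bigr)
\leq\rho\bigl(H_\mu(Y)+\Gamma_0/L\bigr).$$
Now apply Lemma \ref{notes} with $r=2K$ and $\beta=\Gamma_0/L$, and
use (\ref{Lbig}).
\end{proof}

\subsection{The whole stream}

\begin{lemma}\label{sum}
For each $i$ let $f_i$ be a vector determined by $M_i$, with
$0\leq f_i\leq W^2$ and $|f_i|\leq2$. For $t\leq T$ put
$$A_t=\E\Bigl[\sum_{i=1}^tf_{i-1}\,g(X_i)\Bigm|M_t\Bigr].$$
Then $\E\bigl(|A_t|-\tfrac18\bigr)_+\leq W^{-2}$.
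\end{lemma}
\begin{proof}
Put $G_i=\E[f_{i-1}g(X_i)\mid M_{i-1},M_i]$. Then $|G_i|\leq2K$ and
$\E[G_i\mid M_{i-1}]=0$. Since $M_t$ is a function of $M_i$ and of the
later words, we have $A_t=\E[\sum_{i\leq t}G_i\mid M_t]$.

Let $v$ be a state at time $t$. If $|A_t(v)|>1/8$, set
$u_v=A_t(v)/|A_t(v)|$ and $c_v=-1/8$. Otherwise set $u_v=0$ and
$c_v=0$. For a state $v$ at time $i-1<t$, define recursively
\begin{align*}
u_v&=\E[u_{M_i}\mid M_{i-1}=v],\\
c_v&=\E\bigl[\ip{G_i}{u_{M_i}-u_v}+c_{M_i}\bigm|M_{i-1}=v\bigr].
\end{align*}
Thus $|u_v|\leq1$ and $|c_v|\leq1+4KT\leq W$. Let $o$ be the initial
state. By the Markov property,
$\E\ip{G_i}{u_{M_i}-u_{M_{i-1}}}=\E\ip{G_i}{u_{M_t}}$, and so
$$c_o=\E\bigl[\ip{A_t}{u_{M_t}}+c_{M_t}\bigr]
=\E\bigl(|A_t|-\tfrac18\bigr)_+.$$

Condition on $M_{i-1}=v$, and apply Lemma \ref{onestep} with $Y=M_i$,
$G=G_i$, $\phi(y)=u_y-u_v$ and $c(y)=c_y$. The two hypotheses on $G$
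follow from Lemma \ref{word} by taking conditional expectations given
$Y$, which is now a function of $X_i$. There are at most $T2^S$ states
$v$. So, for all $z$ outside a set of Gaussian measure at most
$T2^Se^{-W^2/10}$, \emph{every} state $v$ before time $t$ has a
successor $y$ with
$$\lambda\ip z{u_y-u_v}+c_y\geq c_v-W^{-3}.$$

Follow such successors from $o$. The inequalities telescope, and give
$$\Xi(z):=\max_{v\text{ at time }t}
\bigl\{\lambda\ip z{u_v-u_o}+c_v\bigr\}\geq c_o-TW^{-3}.$$
For every $z$ we also have $\Xi(z)\geq\E c_{M_t}\geq-1$, because a
maximum is at least an average. Hence
$$\E\,\Xi(Z)\geq c_o-TW^{-3}-(W+1)T2^Se^{-W^2/10}
\geq c_o-(T+1)W^{-3}.$$

On the other hand, $\ip Z{u_o}$ has mean zero, and there are at most
$2^S$ states at time $t$. If $\xi$ is a standard normal variable, then
$$\E\,\Xi(Z)\leq2^S\,\E\bigl(\lambda\xi-\tfrac18\bigr)_+
\leq2^Se^{-1/(128\lambda^2)}\leq2^{S-3s}\leq W^{-3}.$$
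Therefore $c_o\leq(T+2)W^{-3}\leq W^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\ell_i$ be the likelihood vector of the state at time $i$. On the
event $M_i=v$ its entries are $\Prob_\theta(M_i=v)/\Prob(M_i=v)$. Then
$\ell_0=1$ and
$$\ell_i=\E\bigl[\ell_{i-1}(1+g(X_i))\mid M_i\bigr].$$
Define a truncated version by $f_0=1$ and
$$\tilde f_i=\E\bigl[f_{i-1}(1+g(X_i))\mid M_i\bigr],$$
where $f_i=0$ if $|\tilde f_i|>2$, and otherwise $f_i$ is $\tilde f_i$
with the entries exceeding $W^2$ replaced by zero. Lemma \ref{sum}
applies to these $f_i$.

The vectors of that lemma satisfy $A_0=0$ and
$$A_i=\E[A_{i-1}+f_{i-1}g(X_i)\mid M_i].$$
By induction,
\begin{equation}\label{dom}
0\leq f_i\leq\tilde f_i\leq\ell_i,\qquad\tilde f_i\leq1+A_i.
\end{equation}
In particular,
$\Prob(|\tilde f_i|>2)\leq\Prob(|A_i|>1)\leq2W^{-2}$.

We next bound the mass lost by truncation. If $|\tilde f_i|\leq2$,
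then $\ip{\tilde f_i-f_i}1\leq|\tilde f_i|^2/W^2\leq4W^{-2}$. In every
case $\ip{\tilde f_i}1\leq2K$. Since
$\E\ip{\tilde f_i}1=\E\ip{f_{i-1}}1$ and $\E\ip{\ell_T}1=1$,
$$\E\ip{\ell_T-f_T}1=\sum_{i=1}^T\E\ip{\tilde f_i-f_i}1
\leq T(4+4K)W^{-2}\leq\frac1{100}.$$

Let $\hat\theta$ be the learner's answer, a function of $M_T$. When
the concept is drawn from $\mu$ and is then taught, the probability of
success is $\E[\mu(\hat\theta)\ell_T(\hat\theta)]$. By (\ref{dom}) and
Lemma \ref{sum}, this is at most
$$\frac1{100}+\E\bigl[\mu(\hat\theta)(1+A_T(\hat\theta))\bigr]
\leq\frac1{100}+\frac12+\E|A_T|<\frac34.$$
So the learner does not learn the family.
\end{proof}

\section{Comparison with the batch learner}\label{compare}

We can now set an arbitrary learner beside the batch learner. A
learner which succeeds needs at least $3n/4$ final states, so the
value of $L$ in the second half of Theorem \ref{main} is admissible in
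the first half. Combining the two halves gives a statement in which
$\Gamma$ no longer appears.

\begin{theorem}\label{normal}
If any algorithm learns a family of $n$ concepts from $T$ words with
$S$ bits, then for every $0<\epsilon\leq1$ a notebook learner learns
it from $(2KST)^{O(1/\epsilon)}$ words with
$$O\Bigl(K^4\bigl(S+\log(KT)\bigr)^{1+\epsilon}\log n
+\epsilon^{-1}\log(2KST)\Bigr)$$
bits.
\end{theorem}

A general learner may combine, re-encode and partly overwrite its
records after every word. Within the margins of Theorem \ref{normal},
none of this does better than storing separate abbreviations of the
words and counting the outcomes of tests.

Theorem \ref{main} also shows how the memory depends on noise. Fix any
family of functions $F_\theta$ with values $\pm1$ on a finite
probability space $\mathcal A$. Let a word be a random point $a$
together with a label which equals $F_\theta(a)$ with probability
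$(1+b)/2$, where $0<b\leq1/2$. Then $K=3$ is admissible. Write
$\Gamma_b$ for the resulting function $\Gamma$.

\begin{corollary}
There is an absolute constant $C$ such that
$$\Gamma_b(CL/b^2)\leq\frac{C\,\Gamma_{1/2}(L)}{b^2},\qquad
\Gamma_{1/2}(CL)\leq\max\bigl(1,Cb^2\Gamma_b(L)\bigr).$$
\end{corollary}
\begin{proof}
Passing from bias $1/2$ to bias $b$ multiplies each difference
$D_\theta-D_\nu$ by $2b$, and changes probabilities by a factor of at
most $3$. By Lemma \ref{chi}, it multiplies the information of every
note by $\Theta(b^2)$ and its entropy by $\Theta(1)$. Now use
Definition \ref{pricedef}.
\end{proof}

So, within the margins of Theorem \ref{main}, every family either can
be learned by counting alone, or needs memory proportional to $1/b^2$,
as parities do.

\begin{example}\label{pairwise}
Suppose that the $F_\theta$ are orthonormal, which is a weak form of
the independence hypothesis of \cite{rivin}. Let $n$ be large and
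$C/b^2\leq L\leq n^{1/5}$. We claim that
$$c\,\frac{\log n}{b^2}\leq\Gamma_b(L)\leq
C\,\frac{\log|\mathcal A|}{b^2}$$
for absolute constants $c,C>0$.

For the upper bound, take $\nu=\mu$ and record the whole word. By
Lemma \ref{chi}, its information has order
$b^2(1-\sum\mu(\theta)^2)\geq b^2/2$.

For the lower bound, take $\mu$ uniform, so that $\nu\leq L/n$.
Consider a value of a note which has probability $p$ when the labels
are uniformly random. By Bessel's inequality and the trivial bound, it
contributes at most $2b^2\min(L/n,p)$ to $\chi_\nu$. So two-valued
notes have information less than $1/L$. For any note, the values with
$p\geq n^{-1/2}$ contribute at most $1/(2L)$ in total, and the other
values contribute $O(b^2H_\nu/\log n)$. This proves the claim.

For parities on $d$ bits, with $b=1/2$, we get $\Gamma=\Theta(d)$. By
Theorem \ref{razthm} the memory is $\Omega(d^2)$ when $L$ is
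subexponential in $d$. Thus the factor $\log n$ in Theorem \ref{upper}
is attained.
\end{example}

The example also marks a limit of the result: Theorem \ref{main} does
not decide where between $\Gamma$ and $\Gamma\log n$ a given family
lies, and so it does not replace the sharp bounds known for parities.
Two other questions remain open. We have treated only learners who
hear each word once. Our constants also grow with $K$, so the theorem
does not cover a teacher who never errs.

\end{document}
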